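# On counting peaks over biological sequence space: extremal interaction structures, regularization, and gauge fixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the NK model, the fitness of a sequence is a sum of independent random weights attached to its subsequences on prescribed sets of $k$ positions. We ask how the choice of these sets, called the interaction structure, constrains the expected number of local fitness peaks. We first prove the conjecture of Schmiegelt and Krug that disjoint blocks give the most peaks, for every alphabet and every atomless weight distribution. For Gaussian weights we then prove a sharp bound in the other direction: no regular structure falls below the mean-field growth rate. This bound extends to all structures once $k$ is replaced by an effective order, obtained by gauge fixing in weight space. Finally, we show that the two known universality classes for large $k$ are the endpoints of a continuum. The endpoints remain extreme whenever the weights have a finite fourth moment and each position lies in at least $k$ sets, and no lower moment suffices.

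## 1 Introduction

A population that adapts by single mutations stops at a peak, a sequence that is fitter than all of its neighbors. The number of peaks is therefore a basic measure of the ruggedness of a fitness landscape. The standard model for relating ruggedness to genetic interaction is the NK model [1]. It fixes a list of sets of $k$ positions, draws a random weight for each subsequence on each set, and adds the weights that a sequence contains.

For sequences of length $\ell$ over $\alpha$ characters, the expected number of peaks is easy to find when the sets are disjoint blocks [2]. It equals

$$\left(\frac{\alpha^k}{k(\alpha-1)+1}\right)^{\ell/k}. \tag{1}$$

Schmiegelt and Krug [3] conjectured that (1) is an upper bound for every interaction structure. The review of Krug and Oros [4, discussion of equation (33)] still records this as a conjecture.

The dependence on structure was studied further by Hwang, Schmiegelt, Ferretti and Krug [5]. Write the probability that a given sequence is a peak as $k^{-\mu\ell/k}$. For large $k$, they found two universality classes: $\mu\to1$ for block and adjacent structures, and $\mu\to2$ for mean-field and random structures. Their calculations treat these structures individually. They do not determine whether the two classes are extreme, or whether other classes exist.

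Our language of regularizers and gauges comes from Petti, Martí-Gómez, Kinney, Zhou and McCandlish [6], who study inference rather than ruggedness. They observe that a Gaussian NK landscape is the prior induced by a diagonal regularizer on an overparameterized space of subsequence weights. They also separate two things that a regularizer does. It determines a prior on functions, and it selects a gauge, meaning one representative among the weight vectors that have the same effect.

Our arguments about peaks can be described in these terms. Being a peak is a sign condition on the first-order weights in the wild-type gauge. Those weights are dependent, so for the upper bound we return to the overparameterized weights, which are independent. For the lower bound we shift the weights so as to favor a peak, and the regularizer measures the probability lost by doing so. The cheapest shift is the gauge-fixed one, and its cost depends only on the function space prior.

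### 1.1 Summary of our contributions

1. We prove that (1) bounds the expected number of peaks for every interaction structure and every atomless weight distribution (Theorem 1 of Section 3). For weights with a positive density, only block structures attain the bound.

2. For Gaussian weights, we bound the expected number of peaks from below in terms of a single parameter of the prior (Theorem 2 of Section 4). For regular structures the bound is exactly the mean-field growth rate, for every $k$, $\ell$ and $\alpha$.

3. We bound $\mu$ on both sides using the spectrum of the correlation matrix of the positions (Theorem 3 of Section 5). It follows that every value in $[1,2]$ is the limiting exponent of a family of translation-invariant structures.

4. For regular structures in which each position lies in at least $k$ sets, we show that a finite fourth moment confines the limiting exponent to $[1,2]$. Under any lower moment assumption, the exponent can be unbounded (Theorem 4 of Section 6).

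### 1.2 Related work

Earlier rigorous work mostly concerns the adjacent structure. Following Weinberger [7], Evans and Steinsaltz [8] and Durrett and Limic [9] studied its growth rate at fixed $k$. Limic and Pemantle [10] proved that $\mu\to1$ for Gaussian weights, and bounded $\mu$ for other weights. Buzas and Dinitz [11] wrote the model as a linear model and compared structures by their rank. The closest work is [5], where the mean-field rate is computed for two characters. That paper also considers $k$ proportional to $\ell$, whereas our intermediate exponents persist for arbitrarily long sequences.

Theorem 1 rests on Finner's generalization of Hölder's inequality [12]. Theorem 2 uses a nonsymmetric form of Šidák's inequality [13]. Such forms were introduced by Szarek and Werner [14], and Nakamura and Tsuji [15] proved the Gaussian correlation inequality for centered convex sets and log-concave functions. Mulgund [16] combined a centered product inequality with exponential tilting to study the weak simplex conjecture. We need a version that allows an arbitrary exponential factor, and we prove it directly. Shifting a random field to make it positive, as we do throughout, is standard in the study of entropic repulsion [17].

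### 1.3 Applicability beyond fitness landscapes

Our bounds make no use of an ordering of the positions. They count the local optima, under single-variable moves, of any objective on a product space that is a sum of independent random tables with identically distributed entries in each table. Random weighted constraint satisfaction problems are one example.

### 1.4 Outline

Section 2 defines the model and expresses the peak probability in weight space. Sections 3 and 4 prove the upper and lower bounds. Sections 5 and 6 treat large $k$, for Gaussian and general weights respectively. Two technical lemmas are proved in the Appendix, which also states the standard inequalities that we use.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal A$ be an alphabet of size $\alpha\ge2$. An *interaction structure* $\mathcal B$ is a finite list of nonempty subsets of $[\ell]$ whose union is $[\ell]$. Repeats are allowed, and each copy has its own weights. The landscape is

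$$f(x)=\sum_{B\in\mathcal B}w_{(B,x[B])},\qquad x\in\mathcal A^\ell,$$

where $x[B]$ is the restriction of $x$ to $B$. All weights are independent. The weights belonging to one set $B$ share an atomless distribution, which may depend on $B$.

A sequence is a *peak* if it is strictly fitter than its $\ell(\alpha-1)$ single mutants. By symmetry, every sequence is a peak with the same probability $P$. The expected number of peaks is $\alpha^\ell P$.

A model is *regular of order $k$ and degree $d$* if every set has size $k$, every position lies in $d$ sets, and all weights have the same distribution. There are three standard examples.

- A *block* structure is a partition of $[\ell]$ into $k$-sets, possibly with repeats.
- The *adjacent* structure consists of the $\ell$ cyclic intervals of length $k$.
- The *mean-field* structure consists of all $k$-subsets of $[\ell]$.

For $k\ge2$, the *exponent* of a regular model is

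$$\mu=-\frac{k\ln P}{\ell\ln k}.$$

In limits as $k\to\infty$, the alphabet is fixed and $\ell\ge k$ may depend on $k$ in any way. Throughout, $\xi$ is a standard normal variable, $\Psi$ is its distribution function, and $\mathbf 1$ is the all-ones vector.

### 2.2 Peaks in the wild-type gauge

Fix a wild-type sequence $x$, and let $x^{p\to c}$ be its mutant with character $c\ne x_p$ at position $p$. The first-order weights in the wild-type gauge [6, 18] are the differences $f(x^{p\to c})-f(x)$. Thus $x$ is a peak exactly when all of them are negative.

Put

$$y_B=w_{(B,x[B])},\qquad Y_p=\sum_{B\ni p}y_B,$$

and let $F_p$ be the distribution function of $Y_p$, which is continuous. The following formula is well known [5, 7, 8].

**Lemma 1.** $P=\mathbb E\prod_{p=1}^\ell F_p(Y_p)^{\alpha-1}$.

*Proof.* We have $f(x^{p\to c})-f(x)=Y_{p,c}-Y_p$, where

$$Y_{p,c}=\sum_{B\ni p}w_{(B,x^{p\to c}[B])}.$$

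When $p\in B$, the subsequence $x^{p\to c}[B]$ differs from $x[B]$ and determines $(p,c)$. The variables $Y_{p,c}$ are therefore independent of each other and of $y$. Each has distribution function $F_p$. Conditioning on $y$ gives the formula. ∎

### 2.3 Gaussian weights, gauge fixing, and the effective order

Suppose that the weights of $B$ are $N(0,v_B)$, with $v_B>0$. Then $y\sim N(0,\Lambda^{-1})$ for the diagonal regularizer $\Lambda=\operatorname{diag}(1/v_B)$. Define

$$M_{p,B}=\frac{\delta_{p\in B}}{\sqrt{\operatorname{Var}Y_p}},\qquad C=M\Lambda^{-1}M^T,\qquad g=\Psi^{\alpha-1}.$$

Lemma 1 becomes

$$P=\mathbb E\prod_p g(X_p),\qquad X=My\sim N(0,C). \tag{2}$$

The function $g$ is increasing, and $\ln g$ is smooth and strictly concave.

The matrix $C$ is a correlation matrix with nonnegative entries. For $p\ne q$, the effects of mutations at $p$ and at $q$ have correlation $C_{pq}/2$. Hence $C$ depends only on the distribution of $f$.

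**Definition 1.** The *effective order* of a Gaussian model is $\kappa=\ell\min_\pi\pi^TC\pi$, where $\pi$ ranges over probability vectors on $[\ell]$.

Since $\pi^TC\pi\ge\sum_p\pi_p^2$, we have $\kappa\ge1$. In a regular model $C\mathbf 1=k\mathbf 1$. The uniform vector is then a minimizer by convexity, and $\kappa=k$.

Weight vectors that differ by an element of $\ker M$ have the same effect on (2), so $\ker M$ is the space of gauge freedoms for our problem. As in [6], the regularizer selects the $\Lambda$-orthogonal complement of this space, namely the gauge $\Theta=\operatorname{range}(\Lambda^{-1}M^T)$.

**Lemma 2.** The minimum of $u^T\Lambda u$, subject to $Mu\ge\mathbf 1$ entrywise, equals $\ell/\kappa$. It is attained in $\Theta$.

*Proof.* Let $\pi$ be a minimizer in Definition 1. Differentiating toward the $p$th vertex of the simplex gives $(C\pi)_p\ge\pi^TC\pi$. Hence

$$u=\frac{\Lambda^{-1}M^T\pi}{\pi^TC\pi}$$

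satisfies $Mu\ge\mathbf 1$ and $u^T\Lambda u=1/(\pi^TC\pi)=\ell/\kappa$. For any feasible $u$, the Cauchy–Schwarz inequality gives $1\le(\pi^TMu)^2\le(\pi^TC\pi)(u^T\Lambda u)$. ∎

## 3 Block structures maximize the expected number of peaks

Can overlapping sets produce more peaks than disjoint ones? In this section we show that they cannot.

**Theorem 1.** If every set in $\mathcal B$ has at most $k$ positions, then

$$P\le\big(k(\alpha-1)+1\big)^{-\ell/k}.$$

Equivalently, the expected number of peaks is at most (1). Block structures of order $k$ attain the bound. If all weights have everywhere positive densities, no other structure does.

Each overparameterized weight $y_B$ enters at most $k$ of the factors in Lemma 1, however many sets contain a given position. This is the situation covered by Finner's inequality, whose short proof we recall in the Appendix.

**Lemma 3** (Finner [12]). Suppose that every set has size at most $k$. Let $U_p$ be bounded nonnegative functions of the independent variables $y_B$, where $U_p$ depends only on $(y_B)_{B\ni p}$. Then

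$$\mathbb E\prod_pU_p\le\prod_p(\mathbb EU_p^k)^{1/k}.$$

*Proof (of Theorem 1).* Take $U_p=F_p(Y_p)^{\alpha-1}$. Since $F_p(Y_p)$ is uniform on $[0,1]$,

$$\mathbb EU_p^k=\frac1{k(\alpha-1)+1}.$$

Lemmas 1 and 3 give the bound. In a block structure, the $k$ variables $U_p$ in each block coincide and different blocks are independent, so equality holds.

Now assume positive densities and equality. Merge repeated sets by adding their weights. Each $U_p$ is positive, continuous, and strictly increasing in $y_B$ for every $B\ni p$. The proof of Lemma 3 can begin with any set $B$. Its first step, inequality (6), must therefore be an equality for almost all values of the other weights.

If $|B|<k$, that step is strict because $U_p$ is not constant in $y_B$. So all sets have size $k$.

Suppose that two distinct sets $B,B'$ meet, and choose $p\in B\cap B'$ and $q\in B\setminus B'$. Equality in Hölder's inequality makes $U_p$ and $U_q$ proportional as functions of $y_B$. Both tend to $1$ as $y_B\to\infty$, so $U_p=U_q$ almost surely. But $U_p$ is strictly increasing in $y_{B'}$, while $U_q$ does not depend on $y_{B'}$. This contradiction shows that the sets are disjoint. ∎

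**Remark 1.** The uniqueness statement needs a hypothesis on the weights. In any regular model, let $-y_B$ have the gamma distribution with shape $1/d$ and scale $1$. Then $F_p(s)=e^s$ for $s\le0$, and

$$P=\prod_B\mathbb Ee^{k(\alpha-1)y_B}=\big(k(\alpha-1)+1\big)^{-\ell/k},$$

because there are $\ell d/k$ sets. For the adjacent structure this example appears in [5]. Theorem 1 shows that, on every regular structure, it maximizes the expected number of peaks over all atomless weight distributions.

## 4 The mean-field structure minimizes the growth rate for Gaussian weights

We now ask how few peaks a model can have. Define

$$G(m)=\mathbb E\,g(m+\xi),\qquad \lambda(\kappa)=\max_{z\in\mathbb R}\ e^{-z^2/2}\,G\big(z\sqrt{\kappa-1}\big).$$

**Theorem 2.** Every Gaussian model of effective order $\kappa$ satisfies $P\ge\lambda(\kappa)^\ell$. In particular, every regular Gaussian model of order $k$ satisfies

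$$\lambda(k)\le P^{1/\ell}\le\big(k(\alpha-1)+1\big)^{-1/k}.$$

For the mean-field structure, $P^{1/\ell}\to\lambda(k)$ as $\ell\to\infty$ with $k$ fixed. Thus neither bound can be improved.

For example, when $\alpha=k=2$, every regular Gaussian model has between $1.129^\ell$ and $1.155^\ell$ peaks in expectation.

In Section 4.1 we prove a product inequality that tolerates the exponential factor created by shifting a Gaussian. In Section 4.2 we apply it to the gauge-fixed shift from Lemma 2.

### 4.1 A product inequality for log-concave functions

For a positive function $\phi$ on $\mathbb R$, let

$$J(\phi)=\inf_{t\in\mathbb R}\mathbb E\big[\phi(\xi)e^{t\xi}\big].$$

Two log-concave functions can be negatively correlated. The next lemma, proved in the Appendix, shows that moving an exponential factor from one to the other removes the negative correlation.

**Lemma 4.** Let $F$ and $\phi$ be positive log-concave functions on $\mathbb R$, with $\ln\phi$ smooth and strictly concave. For some $t\in\mathbb R$,

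$$\mathbb E[F(\xi)\phi(\xi)]\ge\mathbb E\big[F(\xi)e^{-t\xi}\big]\ \mathbb E\big[\phi(\xi)e^{t\xi}\big].$$

**Lemma 5.** Let $Z\sim N(0,I_n)$, and let $e_1,\dots,e_\ell$ be arbitrary unit vectors in $\mathbb R^n$. Let $\phi_1,\dots,\phi_\ell:\mathbb R\to(0,1]$ have smooth, strictly concave logarithms. For every $\theta\in\mathbb R^n$,

$$\mathbb E\Big[e^{\theta\cdot Z}\prod_{p=1}^\ell\phi_p(e_p\cdot Z)\Big]\ge\prod_{p=1}^\ell J(\phi_p).$$

*Proof.* We use induction on $\ell$. The case $\ell=0$ states that $\mathbb Ee^{\theta\cdot Z}\ge1$. For $\ell\ge1$, define

$$F(s)=\mathbb E\Big[e^{\theta\cdot Z}\prod_{p<\ell}\phi_p(e_p\cdot Z)\ \Big|\ e_\ell\cdot Z=s\Big].$$

The component of $Z$ orthogonal to $e_\ell$ is Gaussian and independent of $e_\ell\cdot Z$. Thus $F$ is positive and finite, and it is log-concave by Prékopa's theorem. By Lemma 4, the expectation in the statement is at least

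$$\mathbb E\Big[e^{(\theta-te_\ell)\cdot Z}\prod_{p<\ell}\phi_p(e_p\cdot Z)\Big]\,J(\phi_\ell)$$

for some $t$. The induction hypothesis applies to the first factor. ∎

### 4.2 Proof of Theorem 2

Let $u$ be the gauge-fixed vector of Lemma 2, and let $h\ge0$. Translating $y$ by $hu$ in (2) gives

$$P=e^{-h^2u^T\Lambda u/2}\ \mathbb E\Big[e^{-hu^T\Lambda y}\prod_p g\big(X_p+h(Mu)_p\big)\Big].$$

We have $u^T\Lambda u=\ell/\kappa$ and $(Mu)_p\ge1$, and $g$ is increasing. Lemma 5, with $Z=\Lambda^{1/2}y$, therefore yields

$$P^{1/\ell}\ge e^{-h^2/(2\kappa)}\,J\big(g(\cdot+h)\big). \tag{3}$$

It remains to choose $h$. Let $z$ attain the maximum defining $\lambda(\kappa)$, and set

$$m=z\sqrt{\kappa-1},\qquad t=G'(m)/G(m)>0.$$

The first-order condition is $z=t\sqrt{\kappa-1}$, so $m=(\kappa-1)t$. Take $h=\kappa t=m+t$. The function

$$s\mapsto\mathbb E\big[g(\xi+h)e^{s\xi}\big]=e^{s^2/2}G(h+s)$$

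is convex, and its derivative vanishes at $s=-t$. Hence $J(g(\cdot+h))=e^{t^2/2}G(m)$. The right side of (3) is then $e^{-(\kappa-1)t^2/2}G(m)=\lambda(\kappa)$.

For the mean-field structure, all off-diagonal entries of $C$ equal $r=(k-1)/(\ell-1)$. Write $X_p=\sqrt r\,\xi_0+\sqrt{1-r}\,\xi_p$ with independent standard normals. Conditioning on $\xi_0=z\sqrt\ell$ gives

$$P=\sqrt{\frac\ell{2\pi}}\int q_\ell(z)^\ell\,dz,\qquad q_\ell(z)=e^{-z^2/2}\,\mathbb E\,g\big(z\sqrt{r\ell}+\sqrt{1-r}\,\xi\big).$$

Since $q_\ell(z)\le e^{-z^2/2}$, we have $P\le\sqrt\ell\,(\sup q_\ell)^{\ell-1}$. Since $g$ is Lipschitz, $q_\ell$ converges uniformly to $e^{-z^2/2}G(z\sqrt{k-1})$. Thus $\limsup P^{1/\ell}\le\lambda(k)$, which matches the lower bound. ∎

## 5 A continuum of universality classes

We next identify the feature of a structure that governs its exponent. For $T>0$, let $C^{\le T}$ be the part of the spectral decomposition of $C$ with eigenvalues at most $T$. Write $c_p(T)\in[0,1]$ for its $p$th diagonal entry. This is the share of the variance of $X_p$ that comes from small eigenvalues.

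**Theorem 3.** Consider regular Gaussian models with $k\to\infty$. If $T=k^{o(1)}$ and $T'=k/\sqrt{\ln k}$, then

$$\Big(\frac1\ell\sum_p\sqrt{1+c_p(T)}\Big)^2-o(1)\ \le\ \mu\ \le\ 1+\max_pc_p(T')+o(1).$$

We call $E\subset\mathbb Z_\ell$ a *Sidon set* if $a+b=a'+b'$, with all four elements in $E$, forces $\{a,b\}=\{a',b'\}$.

**Corollary 1.** Consider regular Gaussian models with $k\to\infty$.

(a) If $\operatorname{tr}(C^2)/\ell=k^{o(1)}$, then $\mu\to2$. This holds whenever $d=k$ and any two positions share at most $k^{o(1)}$ sets.

(b) Let $j/k\to\rho\in[0,1]$. Let $D\subset\mathbb Z_\ell$ be the disjoint union of $\{0,\dots,j-1\}$ and a Sidon set of size $k-j$. For the structure formed by the $\ell$ translates of $D$, we have $\mu\to2-\rho$.

In (b), each set consists of $j$ adjacent positions and $k-j$ scattered ones. One may take the Sidon set $\{2k,4k,\dots,2^{k-j}k\}$ for any $\ell>2^{k+1}k$. So every exponent in $[1,2]$ occurs, even when $\ell\to\infty$ before $k\to\infty$.

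*Proof (of Theorem 3).* **Lower bound on $\mu$.** Split $X=X^{\rm lo}+X^{\rm hi}$ into independent parts with covariances $C^{\le T}$ and $C-C^{\le T}$. For large $k$ we have $T<k$. Since $C\mathbf 1=k\mathbf 1$, the average $\bar X$ of the coordinates of $X^{\rm hi}$ is $N(0,k/\ell)$.

Keep only one mutation at each position. By (2),

$$P\le\Pr(X^{\rm hi}+V\ge0),$$

where $V\sim N(0,I+C^{\le T})$ is independent of $X^{\rm hi}$. Let $\sigma_p=\sqrt{1+c_p(T)}$, with average $\bar\sigma\in[1,\sqrt2]$. Fix $\varepsilon\in(0,1)$ and put $h=\bar\sigma\sqrt{2(1-\varepsilon)\ln k}$. Then

$$\Pr(\bar X>h)\le e^{-\ell h^2/(2k)}.$$

Now condition on a value $X^{\rm hi}=x$ whose average is at most $h$. Let $R$ be the Euclidean norm of the negative part of $x+V$. The function

$$\psi(m,\sigma)=\mathbb E\big[\min(m+\sigma\xi,0)^2\big]$$

is jointly convex and decreasing in $m$. By Jensen's inequality,

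$$\mathbb ER^2=\sum_p\psi(x_p,\sigma_p)\ge\ell\,\psi(h,\bar\sigma)\ge\ell\Pr(h+\bar\sigma\xi\le-1)=\ell k^{-1+\varepsilon+o(1)}.$$

The variable $R$ is a $\sqrt{1+T}$-Lipschitz function of a standard Gaussian vector. Hence $(\mathbb ER)^2\ge\mathbb ER^2-(1+T)$, and Gaussian concentration gives

$$\Pr(R=0)\le\exp\Big(\frac12-\frac{\mathbb ER^2}{2(1+T)}\Big)\le\exp\big(-\ell k^{-1+\varepsilon/2}\big)$$

for large $k$, uniformly in $x$. It follows that $P\le2e^{-\ell h^2/(2k)}$ for large $k$. Therefore $\mu\ge(1-\varepsilon)\bar\sigma^2-o(1)$, and $\varepsilon$ is arbitrary.

**Upper bound on $\mu$.** Split $X$ at $T'$ instead. Since $\operatorname{tr}C=\ell$, the covariance of $X^{\rm hi}$ has rank $r\le\ell/T'$. Write $X^{\rm hi}=Lz$ with $z\sim N(0,I_r)$.

Fix $\delta\in(0,1)$, and put

$$c=\max_pc_p(T'),\qquad h=\sqrt{2(1+c+\delta^2)\ln k},\qquad z_0=\frac hkL^T\mathbf 1.$$

Since $T'<k$, we have $Lz_0=h\mathbf 1$ and $|z_0|^2=\ell h^2/k$. Substitute $z=z_0+\delta\zeta$ in (2), and use $e^{-\delta^2|\zeta|^2/2}\ge e^{-|\zeta|^2/2}$. This gives

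$$P\ge\delta^re^{-\ell h^2/(2k)}\ \mathbb E\Big[e^{-\delta z_0\cdot\zeta}\prod_pg\big(h+X_p^{\rm lo}+\delta(L\zeta)_p\big)\Big], \tag{4}$$

where $\zeta\sim N(0,I_r)$ is independent of $X^{\rm lo}$.

The variable $X_p^{\rm lo}+\delta(L\zeta)_p$ has variance $s_p^2\in(0,c+\delta^2]$. Set $\phi_p(s)=g(h+s_ps)$. A union bound gives

$$1-\mathbb E\phi_p(\xi)\le(\alpha-1)\,e^{-h^2/(2+2s_p^2)}\le\frac{\alpha-1}k.$$

The even function $\phi_p(s)\phi_p(-s)$ is at most $\phi_p(s)$, and $\cosh\ge1$. Consequently

$$J(\phi_p)\ge\mathbb E[\phi_p(\xi)\phi_p(-\xi)]\ge1-\frac{2(\alpha-1)}k.$$

Applying Lemma 5 to (4), we obtain

$$-\frac{\ln P}\ell\le\frac{h^2}{2k}+\frac{\ln(1/\delta)}{T'}+O(1/k).$$

Thus $\mu\le1+c+\delta^2+o(1)$, and $\delta$ is arbitrary. ∎

*Proof (of Corollary 1).* (a) Take $T=(\ln k)\operatorname{tr}(C^2)/\ell$. The eigenvalues above $T$ sum to at most $\operatorname{tr}(C^2)/T=\ell/\ln k$. So the average of $c_p(T)$ tends to $1$, and Theorem 3 gives $\mu\to2$. If $d=k$ and any two positions share at most $n$ sets, then $\sum_{q\ne p}C_{pq}^2\le(n/k)(k-1)$. Hence $\operatorname{tr}(C^2)/\ell\le1+n$.

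(b) Let $\omega$ be uniform on the multiples of $1/\ell$ in $(-1/2,1/2]$. Let $a(\omega)$ and $b(\omega)$ be the sums of $k^{-1/2}e^{2\pi iq\omega}$ over $q$ in the interval and in the Sidon set, respectively. The matrix $C$ is circulant, with eigenvalues $|a+b|^2$. For every $p$, therefore,

$$\sqrt{c_p(T)}=\big\|(a+b)\,\delta_{|a+b|\le\sqrt T}\big\|_2,$$

where the norm is taken with respect to $\omega$. Parseval's identity and the Sidon property give

$$\mathbb E|a|^2=j/k,\qquad\mathbb E|b|^2=1-j/k,\qquad\mathbb E|b|^4\le2.$$

We claim that $c_p(T)\to1-\rho$ whenever $T\to\infty$ and $T=o(k)$. Put $a'=a\,\delta_{|a|\le2\sqrt T}$. For $\omega\ne0$ we have $|a|^2\le1/(4k\omega^2)$, so

$$\mathbb E|a'|^2\le\frac{4T}\ell+2\int_0^\infty\min\Big(4T,\frac1{4k\omega^2}\Big)d\omega=\frac{4T}\ell+4\sqrt{\frac Tk}\to0.$$

If $|a+b|\le\sqrt T$, then either $a=a'$ or $|b|>\sqrt T$. In both cases $|a+b|\le|a'|+|b|$. Hence $\sqrt{c_p(T)}\le\|b\|_2+o(1)$.

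Conversely, let $U$ be the event that $|a|$ and $|b|$ are both at most $\sqrt T/2$. On $U$ we have $|b|-|a'|\le|a+b|\le\sqrt T$. Also $\Pr(U^c)\le4/T$, so $\mathbb E[|b|^2;U^c]\le\sqrt{8/T}$ by Cauchy–Schwarz. Hence $\sqrt{c_p(T)}\ge\|b\|_2-o(1)$.

This proves the claim. Applying it at $T=\ln k$ and at $T'$ makes both bounds in Theorem 3 tend to $2-\rho$. ∎

## 6 Non-Gaussian weights and the fourth moment

Theorem 1 gives $\mu>1$ for every weight distribution. In this section we determine which moment assumption preserves the other endpoint.

**Theorem 4.**

(a) Fix an atomless weight distribution with a finite fourth moment. For regular models with $d\ge k\to\infty$, we have $\limsup\mu\le2$.

(b) Fix $\tau\in(2,4)$, and let the weights be Pareto distributed with tail exponent $\tau$. There are regular models with $d=k\to\infty$ for which $\mu=\Omega(\ln k)$.

*Proof.* (a) Normalize the weights to have mean $0$ and variance $1$, and fix $\varepsilon\in(0,1/2)$. By truncating, centering and rescaling the identity function, choose a bounded function $b$ with

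$$\mathbb Eb(y_B)=0,\qquad\mathbb E[y_Bb(y_B)]=1,\qquad\mathbb Eb(y_B)^2\le1+\varepsilon.$$

Put $h=2\sqrt{\ln k}/(1-2\varepsilon)$ and $\eta=h/\sqrt d$, so that $\eta\to0$. For large $k$, let $Q$ be the probability measure with density $W=\prod_B(1+\eta b(y_B))$ relative to the original one. Under $Q$ all weights are still independent. Each $y_B$ has mean $\eta$, variance $1+o(1)$ and a bounded fourth moment.

A given mutation fails to lower fitness exactly when

$$\zeta_1+\dots+\zeta_d\ge s,\qquad s=h\sqrt d.$$

Here each $\zeta_i$ is a mutant weight minus the corresponding wild-type weight, plus $\eta$. Under $Q$, the $\zeta_i$ are independent and centered, with variance $2+o(1)$ and bounded fourth moments.

Let $a=\sqrt d/\ln k$. Such a failure implies one of three events.

- Some $\zeta_i$ exceeds $\varepsilon s$. This has probability $O(d/s^4)=O(1/k)$.
- Two of the $\zeta_i$ exceed $a$. This has probability $O(d^2/a^8)=O(1/k)$.
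- The sum $\sum_i\min(\zeta_i,a)$ is at least $(1-\varepsilon)s$. Since $as=o(d)$, Bernstein's inequality bounds this probability by $\exp\big(-(1-\varepsilon)^2h^2/(4+o(1))\big)=O(1/k)$.

The event that a mutation lowers fitness is increasing in the wild-type weights and decreasing in all other weights. Harris's inequality therefore gives $\ln Q(\text{peak})\ge-O(\ell/k)$.

By Hölder's inequality, $Q(\text{peak})^{1+\varepsilon}\le P^\varepsilon\,\mathbb EW^{1+\varepsilon}$. Thus

$$\ln P\ge-O(\ell/k)-\frac1\varepsilon\ln\mathbb EW^{1+\varepsilon}. \tag{5}$$

There are $\ell d/k$ sets. Expanding each factor to second order in $\eta$ gives

$$\frac1\varepsilon\ln\mathbb EW^{1+\varepsilon}\le(1+o(1))\,(1+\varepsilon)^2\,\frac{\ell h^2}{2k}.$$

By (5), $\limsup\mu\le2(1+\varepsilon)^2/(1-2\varepsilon)^2$. Let $\varepsilon\to0$.

(b) Take the nonzero vectors of $\mathbb F_2^n$ as positions. For each nonzero $v$, take the set $B_v=\{p:v\cdot p=1\}$. This structure is regular, with $d=k=2^{n-1}$ and $\ell=2k-1$. By linear algebra, any $j$ of its sets leave at least $2^{n-j}-1$ positions uncovered.

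Center the weights, which have finite variance. Since $\tau<4$, we can fix $\eta>0$ with $\tau(\frac12+2\eta)\le2-2\eta$. Put $a=k^{1/2+\eta}$ and $s=k^{1/2+2\eta}$. We exclude two events.

- More than $\eta\log_2k$ of the $y_B$ exceed $a$. By Chebyshev's inequality, the expected number that exceed $a$ is $O(k^{-2\eta})$. By independence and a union bound, this event has probability $e^{-\Omega(\ln^2k)}$.
- Some position has $\sum_{B\ni p}\min(y_B,a)>s$. By Bernstein's inequality, this event has probability at most $\ell e^{-\Omega(k^\eta)}$.

Outside these events, at least $k^{1-\eta}$ positions lie in no set with $y_B>a$. Each of them has $Y_p\le s$.

We next bound $1-F_p(s)$ from below. Let $q=\Pr(y_B>2s)=\Theta(s^{-\tau})$, so that $kq\to0$. For each summand of $Y_p$, consider the event that it exceeds $2s$ while the sum of the others exceeds $-s$. Each of these $k$ events has probability $(1-o(1))q$, and each pairwise intersection has probability at most $q^2$. Bonferroni's inequality gives

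$$1-F_p(s)\ge(1-o(1))kq=\Omega(k^{-1+2\eta}).$$

Outside the excluded events, the product in Lemma 1 is therefore at most $e^{-\Omega(k^\eta)}$. Altogether $P\le e^{-\Omega(\ln^2k)}$, and so $\mu=\Omega(\ln k)$. ∎

Taking disjoint copies of a structure does not change $\mu$. The examples in (b) therefore also exist for arbitrarily long sequences.

## 7 Discussion

The order of interaction alone places a sharp ceiling on the expected number of peaks in an NK landscape. For regular Gaussian models it also gives a sharp floor on the growth rate. Between these extremes, Theorem 3 explains the role of the structure. Fluctuations with large eigenvalues occupy few dimensions and can be suppressed cheaply, whereas fluctuations with small eigenvalues must be overcome by raising the wild-type weights. The share of variance of the second kind moves the exponent from $1$ to $2$.

The effective order $\kappa$ is determined by the correlations between single-mutation effects. Theorem 2 therefore applies to Gaussian models that mix interactions of many orders, without reference to a particular $k$. For the geometric decay kernel $\beta^{d(x,y)}$ studied in [6], where $d(x,y)$ is Hamming distance, the off-diagonal entries of $C$ equal $1-\beta$ and $\kappa=1+(\ell-1)(1-\beta)$.

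Three questions remain. We have shown that the mean-field structure minimizes the growth rate, but not that it minimizes the expected count at each finite length. The bounds in Theorem 3 need not meet when eigenvalues of intermediate size, such as $\sqrt k$, carry a fixed share of the variance. Finally, our lower bounds concern expectations, and the typical number of peaks may be smaller.

## A Appendix

### A.1 Standard inequalities

The first three statements can be found in [19], and the last in [20].

- *Bernstein.* If $\zeta_i\le a$ are independent, with $a>0$ and $\mathbb E\zeta_i\le0$, then for $s>0$,
$$\Pr\Big(\sum_i\zeta_i\ge s\Big)\le\exp\Big(-\frac{s^2}{2\sum_i\mathbb E\zeta_i^2+2as/3}\Big).$$
- *Gaussian concentration.* If $R$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}R\le L^2$ and $\Pr(R\le\mathbb ER-s)\le e^{-s^2/(2L^2)}$ for $s\ge0$.
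- *Harris.* Square-integrable nondecreasing functions of independent real variables are nonnegatively correlated.
- *Prékopa.* Integrating a log-concave function over some of its variables gives a log-concave function of the others.

### A.2 Useful lemmas

*Proof (of Lemma 3).* Let $\mathbb E_B$ denote integration over $y_B$ alone. Hölder's inequality and $|B|\le k$ give

$$\mathbb E_B\prod_{p\in B}U_p\le\prod_{p\in B}\big(\mathbb E_BU_p^{|B|}\big)^{1/|B|}\le\prod_{p\in B}\big(\mathbb E_BU_p^k\big)^{1/k}. \tag{6}$$

For each $p\in B$, replace $U_p$ by $(\mathbb E_BU_p^k)^{1/k}$. This removes the variable $y_B$, preserves every $\mathbb EU_p^k$, and does not decrease $\mathbb E\prod_pU_p$. After doing this for every set, each $U_p$ has become the constant $(\mathbb EU_p^k)^{1/k}$. ∎

*Proof (of Lemma 4).* Positive log-concave functions on $\mathbb R$ are continuous and grow at most exponentially, so all expectations below are finite. The function $H=F\phi$ is strictly log-concave.

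Suppose first that $H$ is monotone. By reflection, assume that it is nondecreasing. Let $s_F$ and $s_\phi$ be the limiting slopes of $\ln F$ and $\ln\phi$ at $+\infty$. They satisfy $s_F+s_\phi\ge0$, so both are finite. With $t=-s_\phi$, both $F(s)e^{-ts}$ and $\phi(s)e^{ts}$ are nondecreasing. Harris's inequality gives the result.

Otherwise $H$ has a unique maximizer $m$ and tends to $0$ at both ends. For each $b>m$ there is a unique $a<m$ with $H(a)=H(b)$. The interval $[a,b]$ grows continuously from $\{m\}$ to $\mathbb R$ as $b$ increases.

Let $L_b$ be the affine function that agrees with $\ln\phi$ at $a$ and $b$, and put

$$\phi_b=\phi e^{-L_b},\qquad F_b=Fe^{L_b}.$$

Then $\phi_b>1$ on $(a,b)$ and $\phi_b<1$ outside $[a,b]$. The expectation $\mathbb E\phi_b(\xi)$ is continuous in $b$.

As $b\downarrow m$, the function $L_b$ tends to the tangent of $\ln\phi$ at $m$. By strict concavity, $\mathbb E\phi_b(\xi)$ tends to a limit below $1$.

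Chords of a concave function become lower as the interval grows. So as $b\to\infty$, the function $\phi_b(s)\,\delta_{a<s<b}$ increases pointwise to a limit that exceeds $1$ everywhere. By monotone convergence, $\mathbb E\phi_b(\xi)>1$ for large $b$.

We may therefore choose $b$ with $\mathbb E\phi_b(\xi)=1$. The function $F_b$ is log-concave and equals $H(a)$ at both $a$ and $b$. It is thus at least $H(a)$ on $[a,b]$ and at most $H(a)$ elsewhere. Consequently

$$(\phi_b-1)\big(F_b-H(a)\big)\ge0$$

on all of $\mathbb R$. Taking expectations gives

$$\mathbb EH(\xi)\ge\mathbb EF_b(\xi)=\mathbb EF_b(\xi)\,\mathbb E\phi_b(\xi).$$

The constant term of $L_b$ cancels in the last product. This is the required inequality, with $-t$ equal to the slope of $L_b$. ∎
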